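\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sa}{\mathsf{a}}

\title{Distributed Empirical Risk Minimization by Anonymous Pairwise Gossip:
Centralized Privacy Above a Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks when random node activation gives a gossip algorithm the differential privacy (DP) of a trusted curator. Each of $n$ nodes holds $q$ records. At each of $T\ge n$ iterations, a uniformly random pair exchanges states and noisy gradients, and both nodes adopt the same new state. The gradients have norm at most $L$ and are otherwise arbitrary functions of the state and of one sampled record. The attacker reads every message and controls up to half of the nodes, but does not see the identities of honest senders and cannot influence the pairing. Since the states link the messages to one another, amplification by subsampling does not apply. We prove that a threshold occurs at a noise level $\sigma$ of order $L$. If $\sigma\ge C_0L$ for an absolute constant $C_0$, the R\'enyi privacy loss of order two is $\mathcal O(L^2T/(\sigma nq)^2)$, which is the centralized value and is tight. If $\sigma\le L/8$, there are linear losses for which a node can be tracked and the amplification is lost. Under a polylogarithmic noise floor, we also obtain $(\varepsilon,\delta)$-DP with the centralized calibration. Consequently, with enough iterations and protocol-following nodes, distributed dual averaging attains the centralized utility for non-smooth convex and strongly convex problems in this model.
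\end{abstract}

\noindent\textbf{Keywords:} Distributed optimization; differential privacy; randomized gossip; privacy amplification; dual averaging.

\section{Introduction}

Suppose that each of $n$ nodes holds a dataset $D_i$ of $q$ records, and that the nodes wish to solve the empirical risk minimization (ERM) problem
\begin{equation}\label{OPT}
\min_{x\in\mathbb R^m}\Big\{F(x):=\frac1n\sum_{i=1}^nF_i(x)+h(x)\Big\},\qquad
F_i(x)=\frac1q\sum_{\xi\in D_i}l_i(x,\xi),
\end{equation}
where the losses $l_i$ are $L$-Lipschitz and $h$ is a regularizer. A trusted curator can run $T$ steps of a noisy stochastic gradient method and obtain $(\varepsilon,\delta)$-differential privacy (DP) with noise variance of order
\begin{equation}\label{central}
\frac{L^2T\log(1/\delta)}{n^2q^2\varepsilon^2},
\end{equation}
provided that $T$ is not too small \cite{BST,Abadi}. If every noisy gradient can be attributed to its node, the corresponding variance is $n$ times larger.

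Liu, Johansson and Shi \cite{LJS} proposed to recover this factor without a curator, by activating a few random nodes at each step of distributed dual averaging (DDA). Their argument applies a subsampling lemma to the noisy gradients and treats the messages as post-processing. However, the messages also depend on which nodes were active. If the senders are visible, calibration \eqref{central} fails for large $n$ (Remark~\ref{rem:source}).

Hiding the senders does not obviously help. A gossip message carries a state, and the state identifies the earlier exchange that produced it. An eavesdropper can therefore reconstruct the whole genealogy of the states. Moreover, every message is evidence about its sender, because different nodes hold different data. We ask whether this evidence accumulates over a long run until individual nodes can be followed.

\subsection{Related work}

When all messages and their senders are public, the privacy term in the optimal convex rate is of order $\sqrt m/(\sqrt n\,q\varepsilon)$ for the classes of algorithms studied in \cite{LR,Gao}. Correlated noise improves on this if neighbors share secret randomness \cite{Decor}.

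Network DP \cite{CB} instead restricts the attacker to the messages that it receives. For a single token moving along a hidden path, the authors in \cite{CB} obtained nearly centralized guarantees for smooth convex losses. Gossip has been analyzed in this model by linear-algebraic methods \cite{Muffliato,MF,KK}, and \cite{KK} gives conditions under which one node's view leaks at the centralized rate. These results rely on most message contents being hidden. As noted in \cite{KK}, gradients evaluated at unobserved states are also not necessarily covered by such accounting.

Amplification by shuffling and by random check-ins \cite{Erl,FMT,Checkin,Girgis} hides senders rather than contents. In those models, a report does not carry a state that links it to the earlier reports of its sender. Network shuffling \cite{Liew} relays reports that have already been randomized. The work \cite{Rumor} studies the anonymity of the source of a rumor, and raises the question of whether gossip can amplify the privacy of message contents. We know of no earlier amplification theorem for a stateful gossip method whose messages are all exposed.

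\subsection{Contribution}

We study protocols in which pairs are drawn uniformly, both partners adopt the same state, and no other local memory affects the messages. The attacker sees all contents and may control half of the nodes. It neither sees the identities of honest senders nor chooses the pairs.

First, we show that the R\'enyi privacy loss of order two has the centralized order whenever $\sigma\ge C_0L$ and $T\ge n$ (Theorem~\ref{thm:renyi}). The constant $C_0$ does not depend on $n$, $q$, $m$ or $T$. No convexity, smoothness or similarity of the datasets is assumed. With a polylogarithmic floor on $\sigma/L$, calibration \eqref{central} gives $(\varepsilon,\delta)$-DP (Theorem~\ref{thm:dp}).

Second, we show that the bound is tight and that the noise condition is necessary up to a constant factor (Theorem~\ref{thm:lower}). For $\sigma\le L/8$, a maximum-weight path computation tracks a node on a linear instance.

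Third, when all nodes follow the protocol and $T$ is large enough, private DDA attains the centralized utility for convex and strongly convex ERM (Corollary~\ref{cor:utility} and Table~\ref{tab}).

The main tool is a contraction inequality for the posterior distribution of a hidden permutation (Lemma~\ref{lem:contract}). It holds for every positive posterior, however concentrated. The view of an exchange as a small mix is in the spirit of \cite{Chaum}, and the routing of one transposition through three others is a standard comparison device \cite{DSC}. The potential function and the decomposition to which we apply them appear to be new.

\begin{table}[t]
\centering\small
\caption{Utility bounds, omitting logarithms and problem constants. The row for \cite{LJS} shows the bounds stated there for two active nodes; see Remark~\ref{rem:source}.}\label{tab}
\medskip
\begin{tabular}{|l|l|c|c|}
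\hline
 & Attacker sees & Convex & Strongly convex\\ \hline
\cite{BST} & output of a trusted curator & $\sqrt m/(nq\varepsilon)$ & $m/(nq\varepsilon)^2$\\ \hline
\cite{LR} & all messages and their senders & $\sqrt m/(\sqrt n\,q\varepsilon)$ & $m/(nq^2\varepsilon^2)$\\ \hline
\cite{LJS} & all messages & $\sqrt m/(\sqrt n\,q\varepsilon)$ & $m/(nq\varepsilon)^2$\\ \hline
This work & all messages, honest senders hidden & $\sqrt m/(nq\varepsilon)$ & $m/(nq\varepsilon)^2$\\ \hline
\end{tabular}
\end{table}

\subsection{Outline}

Section~\ref{sec:pre} defines the protocols and the attacker. Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves the three theorems. Section~\ref{sec:concl} concludes. The lemmas and the corollary are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic setup}

Throughout, $n\ge6$ and $\sigma>0$. The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and all maps are measurable. The letters $c,C,C_0,C_1,\dots$ and the notation $\mathcal O(\cdot)$ refer to positive absolute constants.

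\subsection{Pairwise gossip}

We use randomized gossip \cite{Boyd} on the complete graph. In the notation of \cite{LJS}, the sampling ratio is $\iota=2/n$.

\begin{definition}\label{def:gossip}
In a \emph{noisy gossip protocol}, all nodes start from the same public state. At iteration $t=1,\dots,T$:
\begin{enumerate}
\item[i)] an ordered pair of distinct nodes is activated, uniformly and independently of the past;
\item[ii)] each active node $i$, in state $s_i$, draws a fresh uniform record $\xi\in D_i$ and fresh noise $\nu\sim N(0,\sigma^2I_m)$, and sends the message $(s_i,\zeta_i)$, where $\zeta_i=g_i^{(t)}(s_i,\xi)+\nu$;
\item[iii)] both active nodes move to the same state, which is a public function of $t$ and of the two messages.
\end{enumerate}
The maps $g_i^{(t)}$ are public and satisfy $\|g_i^{(t)}\|\le L$. They are otherwise arbitrary.
\end{definition}

For example, the definition covers pairwise decentralized SGD with clipped gradients of nonconvex losses.

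\subsection{Threat model and DP}

The attacker combines two roles.
\begin{itemize}
\item As an \emph{eavesdropper}, it sees both messages of every iteration.
\item It controls a fixed set of at most $n/2$ \emph{corrupted nodes}. It knows when each of them is active, and may replace their messages by arbitrary functions of what it has seen.
\end{itemize}
The attacker cannot influence the pairing. It is not told which honest node sent a message, even when the receiver is corrupted. Its \emph{view} consists of the observations above and its own randomness.

\begin{definition}
Datasets $D,D'$ are \emph{neighboring} if they differ in one record of one honest node. Let $P,P'$ be the corresponding laws of the view. The protocol is $(\varepsilon,\delta)$-DP if $P'(O)\le e^\varepsilon P(O)+\delta$ for all attackers, all neighboring datasets and all events $O$. The R\'enyi privacy loss of order two \cite{Mironov} is
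\[
\mathrm D_2(P'\|P)=\log\E_P\big[(dP'/dP)^2\big].
\]
\end{definition}

\section{Differentially private gossip}\label{sec:main}

\subsection{Private DDA with pairwise activation}

Let $d\ge0$ be a closed $1$-strongly convex function that is finite on $\mathrm{dom}(h)$. Let $\gamma\ge0$, let $a_t>0$ be non-decreasing, and put $A_t=\sum_{\tau\le t}a_\tau$. Define
\[
\Pi_t(z)=\argmin_x\big\{\langle z,x\rangle+\iota A_th(x)+\iota\gamma d(x)\big\},\qquad \iota=2/n,
\]
where $h$ is proper, closed and convex, and either $\gamma>0$ or $h$ is strongly convex. The following is the algorithm of \cite{LJS}, which builds on \cite{DAW}, with one active edge. The only change is that a node computes its primal iterate when it is activated.

\begin{algo}[Private DDA]\label{alg}
Set $z_i^{(1)}=0$ for all $i$. For $t=1,\dots,T$, activate a uniform pair $(i,j)$.
\begin{enumerate}
\item Node $i$ samples $\xi\in D_i$, takes a subgradient of $l_i(\cdot,\xi)$ at $\Pi_t(z_i^{(t)})$ by a fixed rule, and adds $N(0,\sigma^2I_m)$ noise to obtain $\zeta_i$. It sends $(z_i^{(t)},\zeta_i)$. Node $j$ does the same.
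\item Both nodes set their state to $\frac12(z_i^{(t)}+z_j^{(t)})+\frac{a_t}2(\zeta_i+\zeta_j)$. All other states are unchanged.
\end{enumerate}
The released model is $\tilde y=A_T^{-1}\sum_ta_t\Pi_t(\bar z^{(t)})$, where $\bar z^{(t)}=n^{-1}\sum_iz_i^{(t)}$.
\end{algo}

For convex $L$-Lipschitz losses, this is a noisy gossip protocol, and $\tilde y$ is a function of the view.

\subsection{Privacy analysis}

\begin{theorem}\label{thm:renyi}
There are absolute constants $C_0,C_1$ such that the following holds for every noisy gossip protocol with $\sigma\ge C_0L$ and $T\ge n$. For every attacker of Section~\ref{sec:pre} and all neighboring datasets,
\[
\mathrm D_2(P'\|P)\le C_1\frac{L^2T}{\sigma^2n^2q^2}.
\]
\end{theorem}

\begin{theorem}\label{thm:dp}
Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, $T\ge n$ and $\ell=\log\frac{nT}{\varepsilon\delta}$. For a sufficiently large absolute constant $C_0$, every noisy gossip protocol with
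\begin{equation}\label{cond}
\sigma\ge C_0\frac{L\sqrt{T\log(1/\delta)}}{nq\varepsilon}
\qquad\text{and}\qquad
\sigma\ge C_0L\sqrt\ell\,\max\Big\{1,\frac{\ell^3}{q\varepsilon}\Big\}
\end{equation}
is $(\varepsilon,\delta)$-DP against the attackers of Section~\ref{sec:pre}.
\end{theorem}

The next result shows that the bound of Theorem~\ref{thm:renyi} cannot be improved, and that neither its noise condition nor anonymity can be dropped.

\begin{theorem}\label{thm:lower}
Consider Algorithm~\ref{alg} with $m\ge2$, losses $l_i(x,\xi)=\langle\xi,x\rangle$ with $\|\xi\|\le L$, and no corrupted nodes.
\begin{enumerate}
\item[i)] For all $\sigma$ and $T$, some neighboring datasets satisfy $\mathrm D_2(P'\|P)\ge L^2T/(\sigma nq)^2$.
\item[ii)] If $\sigma\le L/8$ and $T\ge Cn(q^2+\log n)$, then some neighboring datasets can be distinguished from the view, with error probability at most $0.1$ under each.
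\item[iii)] If the senders are added to the view, then the conclusion of ii) holds for every $\sigma$ and every $T\ge Cn(q+q^2\sigma^2/L^2)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $T=\lceil Cn(q^2+\log n)\rceil$. At $\sigma=L/8$, the two laws in ii) are at total variation distance at least $0.8$. At $\sigma=C_0L$, Theorem~\ref{thm:renyi} and Pinsker's inequality bound this distance by $\mathcal O(\sqrt{(\log n)/n})$ for every instance. Thus a constant factor in the noise separates disclosure of a record from vanishing leakage.
\end{remark}

\begin{remark}\label{rem:source}
Theorem~1 of \cite{LJS} allows $\sigma^2=32\iota^2L^2T\log(2/\delta_0)/(q\varepsilon)^2$ when $T\ge5q^2\varepsilon^2/(4\iota^2)$. For $\iota=2/n$, fixed $\varepsilon\le1$ and $\log(2/\delta_0)=o(n)$, these values meet the condition in iii) for large $n$. With visible senders, the algorithm is then not $(\varepsilon,1/2)$-DP. Theorem~\ref{thm:dp} shows that the proposed dependence on $n$, $q$ and $T$ is valid under anonymity and the noise floor in \eqref{cond}.
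\end{remark}

\subsection{Privacy--utility tradeoff}

\begin{assumption}\label{ass}
Each $l_i(\cdot,\xi)$ is convex and $L$-Lipschitz on $\mathbb R^m$. The function $h$ is proper, closed and $\mu$-strongly convex with $\mu\ge0$. Problem \eqref{OPT} has a minimizer $x^*$.
\end{assumption}

\begin{corollary}\label{cor:utility}
Suppose Assumption~\ref{ass} holds, and let $\varepsilon,\delta$ be as in Theorem~\ref{thm:dp}. Set $\sigma$ equal to the first bound in \eqref{cond}. Take $T\ge n$ so large that the second bound holds and $\sqrt m\,\sigma\ge nL$. Then Algorithm~\ref{alg} is $(\varepsilon,\delta)$-DP. If all nodes follow the protocol, the following bounds hold.
\begin{enumerate}
\item[i)] If $d(x^*)\le R_0^2$, $a_t=1$ and $\gamma=\sigma\sqrt{3mT}/R_0$, then
\[
\E[F(\tilde y)-F(x^*)]=\mathcal O\Big(\frac{LR_0\sqrt{m\log(1/\delta)}}{nq\varepsilon}\Big).
\]
\item[ii)] If $\mu>0$, $a_t=t$ and $\gamma=0$, then
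\[
\E[F(\tilde y)-F(x^*)]=\mathcal O\Big(\frac{L^2m\log(1/\delta)}{\mu n^2q^2\varepsilon^2}\Big).
\]
\end{enumerate}
\end{corollary}

These are the rates of centralized private ERM on $nq$ records \cite{BST}. Up to logarithms, $T=n^2+n^2q^2\varepsilon^2(1+n^2/m)$ iterations suffice. The guarantee covers the view and hence $\tilde y$. It does not cover the publication of a node's own iterates under that node's name.

\section{Proofs of main results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:renyi}}

Let $u$ be the node whose record changes. We call the honest nodes \emph{labels}; their number is $N\ge n/2\ge3$. By conditioning on its randomness, we may assume that the attacker is deterministic.

\paragraph{A hidden permutation.}
Store the honest states in $N$ \emph{slots}, and let $X$ be the bijection from slots to labels. All initial states agree, so we may take $X$ uniform at the start. After two honest nodes meet, their slots hold the same state. We then exchange their labels in $X$ with probability $1/2$. This bookkeeping has no effect on the protocol.

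We give the attacker more information: at each iteration it also learns the ordered pair $\sa$ of active \emph{addresses}, where an address is a slot or the name of a corrupted node. Given the past and $X$, the pair $\sa$ is uniform. Let $y$ collect the vectors $\zeta$ sent from the active slots. The \emph{history} is the sequence of pairs $(\sa,y)$. It determines the view and the state in every slot.

Given the history, $\sa$ and $X$, let $K_X(y)$ and $K'_X(y)$ be the densities of $y$ under $D$ and $D'$. They depend on $X$ only through the labels in the active slots. They belong to the convex set $\cK$ of mixtures of Gaussians with covariance $\sigma^2I$ and means of norm at most $\sqrt2L$. If no slot is active, $y$ is trivial and $K=K'=1$. Define the norm
\[
\|S\|_*^2=\sup_{K\in\cK}\int\frac{S(y)^2}{K(y)}\,dy,
\qquad\text{and put}\qquad \omega=\frac{40L^2}{\sigma^2},\quad\omega'=\frac{\omega}{q^2}.
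\]

\begin{lemma}\label{lem:gauss}
If $\sigma^2\ge8L^2$, then $\|K_1-K_2\|_*^2\le\omega$ for all $K_1,K_2\in\cK$.
\end{lemma}

We have $K'_X=K_X$ unless $u$ is active, in which case $K'_X-K_X$ is $1/q$ times a difference of two members of $\cK$. Hence $\|K'_X-K_X\|_*^2\le\omega_t$ at step $t$, with $\omega_t=\omega'$. For later use, we allow the datasets to vary with time, and set $\omega_t=0$ at steps where the two experiments use the same dataset.

Let $p(X)>0$ and $p'(X)$ be the joint densities of the history and the current $X$ in the two experiments. The reference measure is uniform in each $\sa$ and Lebesgue in each $y$. One step acts by
\[
p^+=\cA(pK),\qquad p'^+=\cA(p'K').
\]
Here $\cA f(X)=\frac12(f(X)+f(Xs))$ if two slots are active and $s$ is their transposition, and $\cA$ is the identity otherwise.

\paragraph{A decomposition of $p'$.}
Let $\tau_k=(u\,k)$ be the transposition of labels, with $\tau_u$ the identity. Write $\E_k$ for the average over labels $k\ne u$. We maintain functions $f_k$ such that
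\begin{equation}\label{decomp}
p'=f_u+\E_kf_k,\qquad f_k(\tau_kX)=-f_k(X)\quad\text{for }k\ne u.
\end{equation}
The antisymmetric parts sum to zero over $X$, so they are invisible to the attacker. Initially $f_u=p$ and all other $f_k$ vanish. To update them, put
\[
J_{k,X}=\tfrac12(K_X+K_{\tau_kX}),\qquad R=p'(K'-K)+\E_k[f_k(K-J_k)].
\]
Let $R^{\rm on}(X)$ equal $R(X)$ if $X$ places $u$ in an active slot, and zero otherwise. Define
\begin{align*}
S_k(X)&=R^{\rm on}(X)-R^{\rm on}(\tau_kX)\qquad(k\ne u),\\
S_u(X)&=R(X)-R^{\rm on}(X)+\E_kR^{\rm on}(\tau_kX),\\
f_k^+&=\cA(f_kJ_k+S_k)\qquad(\text{all }k).
\end{align*}
Since $S_u+\E_kS_k=R$, we have $f_u^++\E_kf_k^+=p'^+$. Antisymmetry is preserved because $J_k$ is invariant under $\tau_k$, and $\cA$ commutes with permutations of labels. Every $S_k(X)$ has zero integral in $y$.

We next bound these source terms. Let $\Lambda(X)=\omega_tf_u(X)^2+\omega\E_kf_k(X)^2$. By Lemma~\ref{lem:gauss}, \eqref{decomp} and $\omega_t\le\omega$,
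\[
\|R(X)\|_*\le\sqrt{\omega_t}\,|f_u(X)|+\tfrac32\sqrt\omega\,\E_k|f_k(X)|\le2\sqrt{\Lambda(X)}.
\]
If $u$ is inactive, only the active labels $k$ contribute to $R(X)$. Also, $R^{\rm on}(\tau_kX)$ vanishes unless $k$ is active in $X$. Therefore
\[
\|S_u(X)\|_*\le\frac1{N-1}\sum_{k\ne u\text{ active}}\Big(\sqrt\omega\,|f_k(X)|+2\sqrt{\Lambda(\tau_kX)}\Big).
\]
At most two labels are active, and each label is active with probability $2/n$. Writing $\bar S_k(X)^2=\E_\sa\|S_k(X)\|_*^2$, we obtain
\begin{equation}\label{source}
\bar S_u(X)^2\le\frac C{n^2}\big(\Lambda(X)+\E_k\Lambda(\tau_kX)\big),\qquad
\bar S_k(X)^2\le\frac Cn\big(\Lambda(X)+\Lambda(\tau_kX)\big)\quad(k\ne u).
\end{equation}
The additional factor $1/n$ in the first bound produces the amplification. It remains to show that the invisible parts do not build up.

\paragraph{The potential.}
Fix a label $k$, possibly $u$, and call $u$ and $k$ \emph{free}. For a permutation $\rho$ of the labels, let $H_k(\rho)$ be the number of non-free labels that it moves. A label is \emph{marked} if it is free or moved by $\rho$. Put $\lambda=1/400$ and $\kappa_k(\rho)=(\lambda/N)^{H_k(\rho)}$. For a real function $f$, define
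\begin{align*}
M(\rho,X)&=\frac{f(X)^2}{p(\rho X)},\\
\cL_{ij}(\rho,X)&=M(\rho,X)+M(\rho,(i\,j)X)-\frac{\big(f(X)+f((i\,j)X)\big)^2}{p(\rho X)+p(\rho(i\,j)X)}\ \ge0,
\end{align*}
and
\begin{align*}
\cE(f)&=\sum_X\frac{f(X)^2}{p(X)},&
\cN_k(f)&=\sum_{\rho,X}\kappa_kM,\\
\cN_k^*(f)&=\sum_{\rho,X}(1+H_k)\kappa_kM,&
\cD_k(f)&=\frac1N\sum_{\rho,X}\kappa_k\sum_{\{i,j\}}\cL_{ij}.
\end{align*}
The last sum runs over pairs of distinct labels of which at least one is marked. We use two lemmas, proved in Appendices~\ref{app:step} and~\ref{app:contract}.

\begin{lemma}[One step]\label{lem:step}
Let $f^+=\cA(fJ_k+S)$, where each $S(X)$ has zero integral in $y$, and let $\bar S(X)^2=\E_\sa\|S(X)\|_*^2$. With the functionals of $f^+$ taken relative to $p^+$,
\[
\E_\sa\int\cN_k(f^+)\,dy\le\cN_k(f)+\frac{8\omega}n\cN_k^*(f)-\frac1{2n}\cD_k(f)+2\cN_k(\bar S).
\]
This inequality also holds for the terms of each $\rho$ separately. If $k=u$, then moreover $\E_\sa\int\cE(f^+)\,dy\le\cE(f)+\cE(\bar S)$.
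\end{lemma}

\begin{lemma}[Contraction]\label{lem:contract}
For every positive function $p$ and every $f$,
\[
\cN_u^*(f)\le C\cD_u(f)+2\cE(f).
\]
If $k\ne u$ and $f(\tau_kX)=-f(X)$ for all $X$, then $\cN_k^*(f)\le C\cD_k(f)$.
\end{lemma}

The weights have the following properties, for all labels $j$ and $k$:
\begin{equation}\label{weights}
\kappa_u\le\kappa_k,\qquad\kappa_k(\rho\tau_k)=\kappa_k(\rho),\qquad
\E_k\kappa_k\le C(1+H_j)\kappa_j,\qquad\sum_\rho\kappa_u(\rho)\le2.
\end{equation}
The first two are immediate. For the third, $\kappa_k/\kappa_j\le1$ unless $k$ is one of the $H_j$ moved labels outside $\{u,j\}$, and then the ratio is at most $N/\lambda$. For the fourth, at most $(r+1)N^r$ permutations have $H_u=r$.

\paragraph{The recursion.}
Let $E_t$, $U_t$ and $V_t$ be the integrals of $\cE(f_u)$, $\cN_u(f_u)$ and $\E_k\cN_k(f_k)$ over histories of length $t$. Define $U_t^*\ge U_t$ and $V_t^*\ge V_t$ in the same way from $\cN^*$.

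By \eqref{source} and the first two properties in \eqref{weights},
\[
\cE(\bar S_u)\le\cN_u(\bar S_u)\le\frac C{n^2}\E_k\cN_k(\sqrt\Lambda),\qquad
\E_k\cN_k(\bar S_k)\le\frac Cn\E_k\cN_k(\sqrt\Lambda).
\]
By the third property, the integral of $\E_k\cN_k(\sqrt\Lambda)$ is at most $C(\omega_tU_t^*+\omega V_t^*)$. Now apply Lemmas~\ref{lem:step} and~\ref{lem:contract}. If $C_0$ is large, then $\omega$ is small enough for the contraction to absorb the terms $\mathcal O(\omega/n)U_t^*$ in the recursion for $U_t$, and $\mathcal O(\omega/n)V_t^*$ in that for $V_t$. We obtain constants $c,C$, independent of $C_0$, such that
\begin{align}
E_{t+1}&\le E_t+\frac C{n^2}(\omega_tU_t^*+\omega V_t^*),\label{recE}\\
U_{t+1}&\le U_t-\frac cnU_t^*+\frac CnE_t+\frac{C\omega}{n^2}V_t^*,\label{recU}\\
V_{t+1}&\le V_t-\frac cnV_t^*+\frac{C\omega_t}nU_t^*.\label{recV}
\end{align}
Put
\[
\Psi_t=E_t+\frac{V_t}n+\frac{2C\omega'}{cn}U_t.
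\]
We may assume that $C\omega+2C^2\omega^2/c\le c$. In the resulting bound on $\Psi_{t+1}-\Psi_t$, the coefficients of $U_t^*$ and $V_t^*$ are then non-positive, so
\begin{equation}\label{recPsi}
\Psi_{t+1}\le\Big(1+\frac{2C^2\omega'}{cn^2}\Big)\Psi_t.
\end{equation}
At the start, $E_0=1$, $V_0=0$ and $U_0=\sum_\rho\kappa_u(\rho)\le2$. Hence $\log\Psi_T=\mathcal O(\omega'(T+n)/n^2)$.

Finally, the densities of the history are $\sum_Xp$ and $\sum_Xp'=\sum_Xf_u$. By the Cauchy--Schwarz inequality, $(\sum_Xf_u)^2/\sum_Xp\le\cE(f_u)$. Since the view is a function of the history, $\mathrm D_2(P'\|P)\le\log E_T\le\log\Psi_T$. As $T\ge n$, this proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:dp}}

We split the run into blocks, bound the second moment of the likelihood ratio of each block, and compose the blocks. Let $W=\lceil C_2n\ell^2\rceil$. The constant $C_2$ is chosen large first, and $C_0$ afterwards. By \eqref{cond}, we may assume that
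\begin{equation}\label{small}
8\omega W/n\le\ell,\qquad\omega'\le40\varepsilon^2/(C_0^2\ell^7),\qquad\omega'W/n^2\le1.
\end{equation}
Note also that $e^{-\ell}\le\delta/36$.

\paragraph{Blocks.}
Cut time into intervals of $W$ iterations, and color them cyclically with three colors. Change $D$ into $D'$ one color at a time. Since $1+e^{1/3}+e^{2/3}<5$, it suffices to prove
\begin{equation}\label{hybrid}
P'(O)\le e^{\varepsilon/3}P(O)+\delta/5
\end{equation}
for two consecutive experiments, which we again denote by $P$ and $P'$.

Group the intervals into blocks of three, with the changed color in the middle. Complete the first and last blocks with dummy iterations, in which all labels emit pure noise and the states are unchanged. The number of blocks is $b\le T/(3W)+2\le T$.

At the end of each block, disclose $X$. Then replace it by $\rho X$, where $\rho$ is drawn secretly with probability proportional to $(e^{-3\ell}/N)^{|\rho|}$, and $|\rho|$ is the number of moved labels. At most $N^r$ permutations have $|\rho|=r$, so $\Pr[\rho\ne\mathrm{id}]\le e^{-3\ell}$. These replacements therefore change each law by at most $Te^{-3\ell}\le\delta/100$ in total variation. We work with the modified laws.

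Given the past, a block now starts from the same distribution $p$ in both experiments. This distribution satisfies
\[
p(X)/p(\rho X)\le e^{4\ell|\rho|}\le e^{4\ell(1+H_u(\rho))}.
\]
We restart the decomposition \eqref{decomp} at the beginning of the block.

\paragraph{Second moment of a block.}
In the first interval, $f_u=p$, $E_t=1$ and $V_t=0$. By the termwise form of Lemma~\ref{lem:step} and \eqref{small}, the contribution of $\rho$ to $U_t$ stays below $\kappa_u(\rho)e^{5\ell(1+H_u(\rho))}$. So the permutations with $1+H_u\le\log(U_t/4)/(5\ell)$ contribute at most $U_t/2$. It follows that
\[
U_t^*\ge\frac{U_t\log U_t}{20\ell}\qquad\text{whenever }U_t\ge16.
\]
Let $C_3=\max\{16,2C/c\}$. While $U_t\ge C_3$, inequality \eqref{recU} gives
\[
\log U_{t+1}\le\Big(1-\frac c{40n\ell}\Big)\log U_t.
\]
Since $\log U_0\le5n\ell$ and $C_2$ is large, $U_t$ falls below $C_3$ within $W$ steps. It remains below $C_3+C$ for the rest of the interval. Thus $\Psi_W\le1+\mathcal O(\omega'/n)$.

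In the middle interval, \eqref{recPsi} and \eqref{small} give $\Psi_{2W}-1=\mathcal O(\omega'W/n^2)$.

In the last interval, $\omega_t=0$. By \eqref{recE} and \eqref{recV}, the quantity $E_t+V_t/n$ does not increase, and $V_t$ shrinks by a factor of at most $(1-c/n)^W\le1/n$. The total integral of $f_u$ is one, so $E_t\ge1$. Consequently, both $E_{3W}-1$ and $V_{3W}$ are at most $\Psi_{2W}-1$.

Let $Z_r$ be the conditional likelihood ratio of block $r$, including the disclosed final permutation. The triangle inequality in $L^2(1/p)$, applied to $p'-p=(f_u-p)+\E_kf_k$, yields
\begin{equation}\label{blockchi}
\E_P[(Z_r-1)^2\mid\text{past}]\le\big(\sqrt{E_{3W}-1}+\sqrt{V_{3W}}\big)^2\le v,\qquad v=\mathcal O(\omega'W/n^2).
\end{equation}

\paragraph{Large ratios are rare.}
Put $\alpha=6\log(20/\delta)/\varepsilon$. Let $Y_r$ be the likelihood ratio of block $r$ when the whole trajectory of $X$ is disclosed. It is the product, over the activations of $u$ in the middle interval, of factors
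\[
1+\frac{\varphi_{g'}(\zeta)-\varphi_g(\zeta)}{qQ(\zeta)}.
\]
Here $\varphi_g$ is the density of $N(g,\sigma^2I_m)$, the vectors $g,g'$ are the gradients at the two versions of the changed record, and $Q$ is the mixture density of $\zeta$ under $D$.

Under $P'$, write $\zeta=g_0+\nu$, where $g_0$ is the sampled gradient. Let $\bar g$ be the mean of $Q$. Then, using Jensen's inequality for the second relation,
\[
\log\frac{\varphi_g(\zeta)}{\varphi_{g_0}(\zeta)}=\frac{\langle g-g_0,\nu\rangle}{\sigma^2}-\frac{\|g-g_0\|^2}{2\sigma^2},\qquad
\log\frac{Q(\zeta)}{\varphi_{g_0}(\zeta)}\ge\frac{\langle\bar g-g_0,\nu\rangle}{\sigma^2}-\frac{2L^2}{\sigma^2}.
\]
The three Gaussian terms, for $g$, $g'$ and $\bar g$, have absolute value at most $8L\sqrt\ell/\sigma\le1$, except with probability $6e^{-8\ell}$. The factor is then $1+\mathcal O(L\sqrt\ell/(q\sigma))$.

By the Chernoff bound, $u$ is active at most $4W/n$ times in an interval, except with probability $e^{-8\ell}$. Outside these exceptional events, \eqref{cond} gives $\log Y_r\le\mathcal O(C_2L\ell^{5/2}/(q\sigma))\le1/(2\alpha)$. Hence
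\[
\sum_rP'[Y_r>e^{1/(2\alpha)}]\le7Te^{-8\ell}.
\]
Let $B_r=\{Z_r>e^{1/\alpha}\}$. Under $P'$, the variable $1/Z_r$ is the conditional expectation of $1/Y_r$ given the observations up to the end of block $r$. Therefore
\[
e^{-1/\alpha}P'[B_r]\ge\E_{P'}[\mathbf 1_{B_r}/Y_r]\ge e^{-1/(2\alpha)}\big(P'[B_r]-P'[Y_r>e^{1/(2\alpha)}]\big).
\]
Since $1-e^{-1/(2\alpha)}\ge1/(3\alpha)$, we get $\sum_rP'[B_r]\le21\alpha Te^{-8\ell}\le\delta/100$.

\paragraph{Composition.}
By Taylor's theorem, for all $x\ge0$,
\[
x^{\alpha+1}\mathbf 1\{x\le e^{1/\alpha}\}\le1+(\alpha+1)(x-1)+3\alpha^2(x-1)^2.
\]
Applying this and \eqref{blockchi} block by block gives $\E_{P'}\prod_rZ_r^\alpha\mathbf 1_{B_r^c}\le e^{3\alpha^2bv}$. We have $bv=\mathcal O(\omega'(T+W)/n^2)$. The first bound in \eqref{cond} and \eqref{small} therefore imply $18\alpha bv\le\varepsilon$. By Markov's inequality,
\[
P'\Big[\prod_rZ_r>e^{\varepsilon/3}\Big]\le e^{-\alpha\varepsilon/6}+\frac\delta{100}=\frac\delta{20}+\frac\delta{100}.
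\]
Returning to the unmodified laws adds at most $(1+e^{1/3})\delta/100$. This proves \eqref{hybrid}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part i).}
Let all records in $D$ be zero, and let $D'$ have one record equal to $(L,0,\dots,0)$. Let $\Sigma$ be the sum of the first coordinates of all $2T$ vectors $\zeta$. Under $P$, we have $\Sigma\sim N(0,2T\sigma^2)$. Under $P'$, its mean is $2TL/(nq)$. The variational formula for relative entropy gives
\[
\mathrm D_2(P'\|P)\ge\mathrm{KL}(P'\|P)\ge\sup_\theta\Big\{\frac{2TL\theta}{nq}-T\sigma^2\theta^2\Big\}=\frac{L^2T}{(\sigma nq)^2}.
\]

\paragraph{Part ii).}
We use two coordinates. Let $L_0=L/\sqrt2$. Node $u$ holds $q-1$ records $(L_0,0)$ and one record $(L_0,\pm L_0)$, whose sign distinguishes $D$ from $D'$. All other records are zero.

Almost surely, the states produced at different iterations are distinct and nonzero. Call a nonempty sequence of messages a \emph{trail} if the first carries the initial state, and each later one carries the state produced at the iteration of its predecessor. The trails can be read from the view, and almost surely depend only on the pairing. Each produced state appears in at most two later messages, so at most $n2^k$ trails have length at most $k$.

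The number $T_u$ of messages sent by $u$ is at least $T/n$, except with probability $e^{-T/(4n)}$. Condition on a pairing for which this holds. The messages of $u$ form a trail $\Gamma_u$.

Give each message the weight $\zeta^{[1]}-L_0/2$, where $\zeta^{[1]}$ is the first coordinate of its noisy gradient. Let $\hat\Gamma$ be a trail of maximum total weight. If $|\Gamma\triangle\Gamma_u|=r$, then the weight of $\Gamma$ minus that of $\Gamma_u$ has law $N(-rL_0/2,r\sigma^2)$. It is non-negative with probability at most $e^{-rL^2/(16\sigma^2)}\le e^{-4r}$. If $r\ge T_u/2$, then $|\Gamma|\le3r$. Hence
\[
\Pr\big[|\hat\Gamma\triangle\Gamma_u|\ge T_u/2\big]\le\sum_{r\ge T_u/2}n\,8^re^{-4r}\le2ne^{-T_u/2}.
\]
Otherwise, $\hat\Gamma$ contains $T_1\ge T_u/2$ messages of $u$, and at most $3T_1$ messages in total.

The test outputs the sign of the sum of the second coordinates of $\zeta$ along $\hat\Gamma$. Given the pairing, these coordinates are independent of $\hat\Gamma$. The sum has conditional mean $\pm L_0T_1/q$ and conditional variance at most $L_0^2T_1/q+3T_1\sigma^2$. By Chebyshev's inequality, the sign is wrong with probability at most
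\begin{equation}\label{cheb}
\frac{q+6q^2\sigma^2/L^2}{T_1}.
\end{equation}
For a large constant $C$, the three error probabilities add up to at most $0.1$.

\paragraph{Part iii).}
The attacker now knows $\Gamma_u$. Use it in place of $\hat\Gamma$, and apply \eqref{cheb} with $T_1=T_u$.\qed

\section{Conclusion}\label{sec:concl}

For uniformly paired gossip with anonymous honest senders, random activation gives the centralized order-two R\'enyi privacy loss once the noise exceeds a constant multiple of the gradient bound, although every message is exposed. Below a smaller constant multiple, a node can be tracked. With a polylogarithmic noise floor and enough iterations, private DDA attains the centralized ERM rates under $(\varepsilon,\delta)$-DP.

The constants have not been optimized, and the threshold is located only up to a constant factor. Our proofs do not cover sparse graphs, corrupted nodes that learn the names of their partners, or methods whose messages depend on unshared local memory.

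\appendix

\section{Proof of Lemma~\ref{lem:gauss}}

For Gaussian densities with covariance $\sigma^2I$,
\[
\int\frac{\varphi_{g_1}\varphi_{g_2}}{\varphi_{g_3}}=\exp\frac{\langle g_1-g_3,g_2-g_3\rangle}{\sigma^2}.
\]
If the means have norm at most $\sqrt2L$, the exponent has absolute value at most $8L^2/\sigma^2\le1$. Hence
\[
\int\frac{(\varphi_{g_1}-\varphi_{g_2})^2}{\varphi_{g_3}}\le4\sinh\frac{8L^2}{\sigma^2}\le\omega.
\]
The function $(x_1-x_2)^2/x_3$ is jointly convex for $x_3>0$, so the bound extends to mixtures.\qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Fix $\rho$ and $\sa$, and put $w(X)=p(\rho X)$. Suppose first that two slots are active, with transposition $s$. Consider $X_1=X$ and $X_2=Xs=(i\,j)X$, where $i,j$ are the active labels. Write $f_r,w_r,J_r,S_r,M_r$ for the values at $X_r$, and put $K_r=K_{\rho X_r}$. After the step, the sum of the two terms, integrated over $y$, is
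\[
\mathcal I=\int\frac{(f_1J_1+S_1+f_2J_2+S_2)^2}{w_1K_1+w_2K_2}\,dy.
\]

If neither $i$ nor $j$ is marked, then $J_r=K_r$. By the Cauchy--Schwarz inequality and $\int S_r=0$,
\begin{equation}\label{unmarked}
\mathcal I\le\sum_r\int\frac{(f_rK_r+S_r)^2}{w_rK_r}\,dy\le\sum_r\Big(M_r+\frac{\|S_r\|_*^2}{w_r}\Big).
\end{equation}

Otherwise, let $\bar K=(w_1K_1+w_2K_2)/(w_1+w_2)$, which belongs to $\cK$. The expression squared in the numerator equals
\[
(f_1+f_2)\bar K+\sum_r\big(f_r(J_r-\bar K)+S_r\big).
\]
The second summand has zero integral, so the cross term vanishes. By Lemma~\ref{lem:gauss} and the Cauchy--Schwarz inequality,
\[
\mathcal I\le\frac{(f_1+f_2)^2+\big(\sum_r(\sqrt\omega|f_r|+\|S_r\|_*)\big)^2}{w_1+w_2}
\le M_1+M_2-\cL_{ij}+2\sum_r\Big(\omega M_r+\frac{\|S_r\|_*^2}{w_r}\Big).
\]

If one slot is active, the same two computations apply with a single index $r$ and without $\cL_{ij}$. If no slot is active, nothing changes.

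Now sum over $X$, noting that each pair $\{X_1,X_2\}$ is counted twice, and average over $\sa$. For a given $X$, some marked label is active with probability at most $2(H_k+2)/n\le4(1+H_k)/n$. A given unordered pair of labels is active with probability $2/(n(n-1))$. Since $N/(n(n-1))\ge1/(2n)$, we obtain the claimed inequality for the terms of $\rho$. Summing over $\rho$ with weights $\kappa_k$ gives the first assertion.

If $k=u$ and $\rho=\mathrm{id}$, then $J_r=K_r$ for all active labels. So \eqref{unmarked} always applies, which gives the assertion about $\cE$.\qed

\section{Proof of Lemma~\ref{lem:contract}}\label{app:contract}

We drop the index $k$ and the argument $f$, and put $\cN^H=\cN^*-\cN=\sum_{\rho,X}H\kappa M$. Permutations are composed from right to left. The proof has three parts.

\paragraph{Part i): a local alternative.}
Fix $\rho$, and write $w(X)=p(\rho X)$ and $\psi=f/w$, so that $M(\rho,X)=w(X)\psi(X)^2$. With $X'=(i\,j)X$,
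\begin{equation}\label{dirichlet}
\cL_{ij}(\rho,X)=\frac{w(X)w(X')}{w(X)+w(X')}\big(\psi(X)-\psi(X')\big)^2.
\end{equation}

Let $i\ne i'$ be marked labels with $w((i\,i')X)\ge w(X)$. For $j\notin\{i,i'\}$, put $\pi_1=(i\,j)$ and $\pi_2=(i'\,j)(i\,j)$, and consider the path
\[
X\ \to\ \pi_1X\ \to\ \pi_2X\ \to\ (i\,j)\pi_2X=(i\,i')X.
\]
Each step exchanges $j$ with a marked label. Let $\cL^{\rm path}$ be the sum of the three corresponding terms \eqref{dirichlet}. For any $\vartheta\in(0,1)$, at least one of the following holds:
\begin{align}
w(X)\big(\psi(X)-\psi((i\,i')X)\big)^2&\le\frac6\vartheta\cL^{\rm path},\label{alt1}\\
M(\rho,X)&\le\vartheta\big(M(\rho\pi_1,X)+M(\rho\pi_2,X)\big).\label{alt2}
\end{align}
Indeed, if both $w(\pi_1X)$ and $w(\pi_2X)$ are at least $\vartheta w(X)$, then each coefficient in \eqref{dirichlet} along the path is at least $\vartheta w(X)/2$, which gives \eqref{alt1}. Otherwise \eqref{alt2} holds, because $M(\rho\pi,X)=f(X)^2/w(\pi X)$.

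\paragraph{Part ii): moved labels.}
We show that, for every $f$,
\begin{equation}\label{moved}
\cN^H\le C\cD+\tfrac14\cN^*.
\end{equation}
The quantity $\cN^H$ is the sum of $\kappa(\rho)M(\rho,X)$ over triples $(\rho,X,i)$ in which $i$ is non-free and moved by $\rho$. For such a triple, let $i'=\rho^{-1}(i)$, which is also moved.

If $w((i\,i')X)\le8w(X)$, then $M(\rho,X)\le8M(\rho(i\,i'),X)$. Otherwise Part i) applies, and $2w(X)\psi((i\,i')X)^2\le\frac14M(\rho,(i\,i')X)$. In all cases, for every $j\notin\{i,i'\}$,
\begin{equation}\label{master}
\begin{split}
M(\rho,X)\le{}&8M(\rho(i\,i'),X)+\tfrac14M(\rho,(i\,i')X)+\frac{12}\vartheta\cL^{\rm path}\\
&+\vartheta\big(M(\rho\pi_1,X)+M(\rho\pi_2,X)\big).
\end{split}
\end{equation}
We multiply by $\kappa(\rho)$, average over the $N-2\ge N/3$ choices of $j$, and sum over $(\rho,X,i)$.

To count the terms, fix a permutation $\tilde\rho$ and write $\tilde H=H(\tilde\rho)$. Let $\chi(x)=1$ if the label $x$ is marked for $\tilde\rho$, and $\chi(x)=\lambda/N$ otherwise. Then $\sum_x\chi(x)\le\min\{N,\tilde H+3\}$.

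\emph{First term.} Let $\tilde\rho=\rho(i\,i')$, which fixes $i$. The pair $(i,i')$ determines $\rho$ from $\tilde\rho$, and $\kappa(\rho)/\kappa(\tilde\rho)=(\lambda/N)\chi(i')$. These ratios sum to at most $\lambda(\tilde H+3)$. The first term thus contributes at most $24\lambda\cN^*$.

\emph{Second term.} For fixed $\rho$ and $i$, the map $X\mapsto(i\,i')X$ is a bijection. The contribution is $\cN^H/4$.

\emph{Third term.} For fixed $\rho$, the labels $i$ and $i'$ determine each other. A given term of $\cD$ therefore arises at most six times: there are three positions on the path, and two choices of which of its labels is $j$. The contribution is $\mathcal O(\cD/\vartheta)$.

\emph{Fourth term, $\tilde\rho=\rho\pi_1$.} The pair $(i,j)$ determines $\rho$. Since $\tilde\rho(i')=i$, the label $i$ is moved by $\tilde\rho$, and so has at most $\tilde H$ possible values. The sets of labels moved by $\rho$ and $\tilde\rho$ can differ only in $j$. Hence $\kappa(\rho)/\kappa(\tilde\rho)\le1$ unless $\rho$ fixes $j$. In that case $j=\tilde\rho(i)$, and the ratio is at most $N/\lambda$. The ratios sum to at most $\tilde H(N+N/\lambda)$.

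\emph{Fourth term, $\tilde\rho=\rho\pi_2$.} The triple $(i,i',j)$ determines $\rho$. We have $\tilde\rho(i)=i$ and $\tilde\rho(i')=\rho(j)$. If $\rho$ fixes $j$, then $j=\tilde\rho(i')$, the label $i'$ is moved by $\tilde\rho$, and $\kappa(\rho)\le\kappa(\tilde\rho)$. There are at most $N(\tilde H+2)$ such triples. If $\rho$ moves $j$, then the ratio equals $(\lambda/N)\chi(i')\chi(j)$. These ratios sum to at most $\lambda N(\tilde H+3)$.

After division by $N-2$, the fourth term contributes $\mathcal O(\vartheta/\lambda)\cN^*$. Altogether,
\[
\tfrac34\cN^H\le\mathcal O(\cD/\vartheta)+\big(24\lambda+\mathcal O(\vartheta/\lambda)\big)\cN^*.
\]
Since $24\lambda=0.06$, a small absolute constant $\vartheta$ gives \eqref{moved}.

\paragraph{Part iii): conclusion.}
If $k=u$, only the identity has $H=0$. Hence $\cN^*\le\cE+2\cN^H$, and \eqref{moved} gives the first assertion.

Now let $k\ne u$ and let $f$ be antisymmetric. Since $f(\tau_kX)^2=f(X)^2$, the pairs $(\rho,X)$ with $w(\tau_kX)\ge w(X)$ carry at least half of $\cN$. Apply Part i) to these pairs with $(i,i')=(u,k)$. The values $\psi(X)$ and $\psi(\tau_kX)$ have opposite signs or both vanish, so the left side of \eqref{alt1} is at least $M(\rho,X)$. Therefore
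\[
M(\rho,X)\le\frac6\vartheta\cL^{\rm path}+\vartheta\big(M(\rho\pi_1,X)+M(\rho\pi_2,X)\big).
\]
Average over $j$ and sum with the weights $\kappa(\rho)$. The path terms again contribute $\mathcal O(\cD/\vartheta)$.

For $\tilde\rho=\rho\pi_1$ or $\tilde\rho=\rho\pi_2$, the label $j$ determines $\rho$. It is also the only non-free label on which $\rho$ and $\tilde\rho$ differ. So $\kappa(\rho)/\kappa(\tilde\rho)$ is at most $N/\lambda$ if $\tilde\rho$ moves $j$, and at most $1$ otherwise. The ratios sum to at most $N+N\tilde H/\lambda$. For small $\vartheta$, we obtain $\cN\le C\cD+\frac14\cN^*$. Adding \eqref{moved} gives $\cN^*\le2C\cD+\frac12\cN^*$, which proves the second assertion.\qed

\section{Proof of Corollary~\ref{cor:utility}}

Privacy follows from Theorem~\ref{thm:dp}. The utility argument follows the usual analysis of dual averaging \cite{Xiao,DAW,LJS}. Put
\[
\beta_t=\mu A_t+\gamma,\qquad y^{(t)}=\Pi_t(\bar z^{(t)}),\qquad x_i^{(t)}=\Pi_t(z_i^{(t)}).
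\]
Let $\theta_t$ be the mean of the two noisy gradients at time $t$, and let $\Theta_t=\sum_{\tau<t}a_\tau\theta_\tau$. Then $\bar z^{(t)}=\iota\Theta_t$ and $\E\|\theta_t\|^2\le L^2+m\sigma^2/2$. By \eqref{cond}, we may assume $\sigma^2\ge10L^2$.

\paragraph{Consensus.}
Let $\Delta_t=\sum_i\|z_i^{(t)}-\bar z^{(t)}\|^2$. Averaging a uniform pair multiplies $\Delta_t$ by $1-1/(n-1)$ in expectation. Both active states are then shifted by $a_t\theta_t$. The noise is centered, and the mean minimizes the sum of squared distances. Hence
\begin{align*}
\E[\Delta_{t+1}\mid\text{past}]&\le\Big(1-\frac1n\Big)\Delta_t+4a_tL\sqrt{\Delta_t/n}+a_t^2(2L^2+m\sigma^2)\\
&\le\Big(1-\frac1{2n}\Big)\Delta_t+2a_t^2m\sigma^2.
\end{align*}
As $a_t$ is non-decreasing, $\E\Delta_t\le4na_t^2m\sigma^2$. The map $\Pi_t$ is $1/(\iota\beta_t)$-Lipschitz, so
\begin{equation}\label{consensus}
\frac1n\sum_i\E\|x_i^{(t)}-y^{(t)}\|\le\frac{na_t\sqrt m\,\sigma}{\beta_t}.
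\end{equation}

\paragraph{Dual averaging.}
Let $\Omega_t(\Theta)=\sup_{x\in\mathrm{dom}(h)}\{-\langle\Theta,x\rangle-A_th(x)-\gamma d(x)\}$, with $A_0=0$. For $t\ge1$, this function is $1/\beta_t$-smooth, and its gradient at $\Theta_t$ is $-y^{(t)}$. Moreover, $\Omega_t(\Theta_t)\le\Omega_{t-1}(\Theta_t)-a_th(y^{(t)})$. Therefore
\[
\Omega_t(\Theta_{t+1})\le\Omega_{t-1}(\Theta_t)-a_t\big(\langle\theta_t,y^{(t)}\rangle+h(y^{(t)})\big)+\frac{a_t^2\|\theta_t\|^2}{2\beta_t}.
\]
Sum over $t$, use $\Omega_0(0)\le0$, and bound $\Omega_T(\Theta_{T+1})$ from below by the value at $x^*$. This gives
\[
\sum_ta_t\big(\langle\theta_t,y^{(t)}-x^*\rangle+h(y^{(t)})-h(x^*)\big)\le\gamma d(x^*)+\sum_t\frac{a_t^2\|\theta_t\|^2}{2\beta_t}.
\]
Given the past, $\theta_t$ has mean $n^{-1}\sum_ig_i$ with $g_i\in\partial F_i(x_i^{(t)})$, and
\[
\langle g_i,y^{(t)}-x^*\rangle\ge F_i(y^{(t)})-F_i(x^*)-2L\|x_i^{(t)}-y^{(t)}\|.
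\]
By convexity, \eqref{consensus} and $nL\le\sqrt m\,\sigma$,
\[
A_T\,\E[F(\tilde y)-F(x^*)]\le\gamma d(x^*)+3m\sigma^2\sum_t\frac{a_t^2}{\beta_t}.
\]
In case i), the resulting error is at most $2R_0\sigma\sqrt{3m/T}$. In case ii), we have $\sum_ta_t^2/\beta_t\le2T/\mu$ and $A_T\ge T^2/2$, so the error is at most $12m\sigma^2/(\mu T)$. Substituting the value of $\sigma$ completes the proof.\qed

\end{document}
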